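# Hodges–Lehmann bounds for k-step shape estimators based on spatial signs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$-step sign estimator of shape moves from Tyler's estimator, taken here about the true centre, towards Dümbgen's estimator ($k=\infty$). We ask what efficiency $k$ steps guarantee, relative to the sample covariance matrix, over all elliptical densities with finite fourth moments. In dimensions $p\ge4$ we find, for every $k$, the supremum of the asymptotic variance at each value of the kurtosis, and hence the exact guarantee. The worst case is approached by a thin shell together with a spike at the centre. For Dümbgen's estimator we also solve the bivariate case, by means of a Lane–Emden equation. The resulting constant lies between 0.655 and 0.660 and is the exact infimum over all dimensions. For $p\ne3$, every step strictly improves the guarantee. For $p=3$, and for $p=2$ with finite $k\geq1$, only bounds are obtained.

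*Key words:* Dümbgen's estimator, efficiency, least favourable distribution, shape matrix, spatial sign

## 1. Introduction and some notations

Let $\mathbf x$ be a random $p$-vector, $p\ge2$, with an elliptical density
$$f(\mathbf x)=|\Sigma|^{-1/2}f_0[(\mathbf x-\boldsymbol\xi)^T\Sigma^{-1}(\mathbf x-\boldsymbol\xi)].\tag{1}$$
The parameter of interest is the shape matrix $V=p\Sigma/Tr(\Sigma)$. All estimators below are affine equivariant, so we take $\boldsymbol\xi=\mathbf 0$ and $\Sigma=I_p$. The distribution is then determined by that of $T=\|\mathbf x\|^2$, which may have any density on $(0,\infty)$.

The limiting covariance matrices of the estimators differ only by a scalar factor $\tau$, the asymptotic variance of an off-diagonal element. For the regular shape estimator, that is, the sample covariance matrix scaled to have trace $p$, this factor is
$$\tau_C=\frac{p}{(p+2)q},\qquad q=\frac{(E[T])^2}{E[T^2]}\in(0,1),\tag{2}$$
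provided that $E[T^2]<\infty$. Thus $1/q$ measures kurtosis.

The shape estimator of Tyler (1987) has $\tau=(p+2)/p$ at every elliptical distribution. Dümbgen (1998) applied it to pairwise differences. This removes the location parameter and gives the independence property needed in independent component analysis (Sirkiä et al., 2007), but the variance then depends on the distribution of $T$. Taskinen et al. (2010) connected the two estimators by stopping the iteration for Dümbgen's estimator after $k$ steps. They tabulated efficiencies at normal and $t$-distributions, as Sirkiä et al. (2009) had done for $k=\infty$. In their table of asymptotic efficiencies no step lowers the efficiency, the normal distribution is the worst case, and Dümbgen's estimator never falls below 0.91. It is natural to ask how much of this holds over the whole model (1).

The classical result of this kind is the bound 0.864 of Hodges and Lehmann (1956) for the Wilcoxon test. Hallin and Paindaveine (2002) extended it to multivariate location. For shape, Paindaveine (2006) proved that normal-score procedures based on ranks of Mahalanobis distances are never less efficient than Gaussian ones; the corresponding estimators are in Hallin et al. (2006). Magyar and Tyler (2014) showed that Tyler's estimator dominates the spatial sign covariance matrix. These results do not cover shape estimators built from pairwise differences, whose variance is a cubic functional of the distribution. We know of no earlier sharp bound for them.

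Section 2 introduces the estimators and compares them with their starting value. Section 3 gives the guaranteed efficiency for $p\ge4$, and Section 4 the dimension-free constant for Dümbgen's estimator. The dependence on $k$ is studied in Section 5, and Section 6 lists what remains open. Proofs are collected in the Appendix.

## 2. The k-step sign estimators and their variances

**Definition 1** (Taskinen et al., 2010). Let $\widehat V_0$ be Tyler's estimate, computed from $\mathbf x_1,\dots,\mathbf x_n$ about the true centre. The $k$-step sign estimate is the matrix of trace $p$ satisfying
$$\widehat V_k\propto \operatorname*{ave}_{i<j}\left\{\frac{(\mathbf x_i-\mathbf x_j)(\mathbf x_i-\mathbf x_j)^T}{(\mathbf x_i-\mathbf x_j)^T\widehat V_{k-1}^{-1}(\mathbf x_i-\mathbf x_j)}\right\}.$$
The fixed point $\widehat V_\infty$ is Dümbgen's estimate, which does not involve the centre.

Throughout, we write
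$$c_p=\frac2{p+2},\qquad \beta=1-c_p^k,\qquad \epsilon=\frac1{p-1},$$
with $\beta=1$ for $k=\infty$. By Theorems 2 and 4 of Taskinen et al. (2010), and by Sirkiä et al. (2009) for $k=\infty$, the asymptotic variance of an off-diagonal element of $\widehat V_k$ is
$$\tau_k=\frac{p+2}{p}\,E\big[\{1-\beta+2\beta\eta(T)\}^2\big],\qquad 
\eta(t)=1-p\,E\left[\frac{(\mathbf e_2^T\mathbf x)^2}{\|\mathbf x-\sqrt t\,\mathbf e_1\|^2}\right],\tag{3}$$
where $\mathbf e_1$ and $\mathbf e_2$ are the first two coordinate vectors.

**Definition 2.** The guaranteed efficiency of the $k$-step sign estimator is $e_{p,k}=\inf\tau_C/\tau_k$, the infimum being over all densities (1) with finite fourth moments.

By (2) and (3), $e_{p,0}=p^2/(p+2)^2$. It is approached when the distribution concentrates on a thin spherical shell. To treat $k\ge1$, we first write $\eta$ in a form that allows different dimensions to be compared.

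**Lemma 1.** *We have $\eta(t)=E[h_p(t,T)]$ with*
$$h_p(t,s)=\frac{t-s\,d_p(t,s)}{t+s}.$$
*Here $d_p$ is continuous and symmetric, depends on $t/s$ only, and satisfies*
$$d_p(t,1)=\frac{4t}{p+2}E[(1-tC)^{p/2-1}],\qquad 0<t\le1,\quad C\sim Beta(2,p/2).\tag{4}$$
*Further, $0<d_p\le d_p(1,1)=\epsilon$, $h_p\ge0$ and $h_p(t,s)+h_p(s,t)=1-d_p(t,s)$. With $d_\infty=0$ and $h_\infty(t,s)=t/(t+s)$,*
$$h_p\le3\epsilon h_4+(1-3\epsilon)h_\infty\quad(p\ge4),\qquad h_3\le\tfrac14h_2+\tfrac34h_4.\tag{5}$$

The lemma yields the range of the variance relative to that of the initial estimator. No moments are needed for this.

**Theorem 1.** *For $p\ge2$, $1\le k\le\infty$ and every density (1),*
$$(1-\beta\epsilon)^2\le\frac{\tau_k}{\tau_0}\le1+\frac{\beta^2}{3}.$$
*Neither bound can be improved.*

The steps can therefore do harm, but the efficiency relative to Tyler's estimator is always at least $3/4$. The upper bound is approached when $T$ is spread over many orders of magnitude.

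## 3. Least favourable distributions in four or more dimensions

Let $\sigma_N$ be the distribution of $e^{-N(1+U)}$, where $U$ is uniform on $(0,1)$. For large $N$ we call this distribution of $T$ a central spike. Define
$$W_{p,k}(q)=1+\frac{\beta^2}3-2\epsilon\beta(1+\beta)q^2+\beta^2\Big\{(1+\epsilon)^2-\frac43\Big\}q^3.\tag{6}$$

**Theorem 2.** *Let $1\le k\le\infty$ and $0<q<1$. If $p\ge4$, the supremum of $\tau_k/\tau_0$ over the densities (1) with this value of $q$ equals $W_{p,k}(q)$. It is approached by a thin shell with mass tending to $q$, the remaining mass being in a central spike. If $p=2$ or $3$, the supremum is strictly larger than $W_{p,k}(q)$.*

**Corollary 1.** *For $p\ge4$ and $0\le k\le\infty$,*
$$e_{p,k}=\Big(\frac p{p+2}\Big)^2\Big/\max_{0\le q\le1}q\,W_{p,k}(q).$$

Only a quartic polynomial has to be maximized. Some values are listed in Table 1.

Table 1: Guaranteed efficiencies $e_{p,k}$. The last column gives the mass of the central spike in the least favourable limit for $k=\infty$.

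| $p$ | $k=0$ | $k=1$ | $k=2$ | $k=3$ | $k=\infty$ | spike |
|---|---|---|---|---|---|---|
| 4 | 0.444 | 0.712 | 0.758 | 0.762 | 0.763 | 0.31 |
| 5 | 0.510 | 0.746 | 0.781 | 0.784 | 0.784 | 0.24 |
| 6 | 0.563 | 0.774 | 0.801 | 0.803 | 0.803 | 0.19 |
| 10 | 0.694 | 0.843 | 0.856 | 0.856 | 0.856 | 0.11 |
| 20 | 0.826 | 0.912 | 0.916 | 0.916 | 0.916 | 0.05 |

The normal distribution is not least favourable for Dümbgen's estimator, and neither is the shell, although it minimizes the kurtosis. For $p=4$, the efficiency is 0.93 at the normal distribution and tends to 1 at the shell, whereas the infimum is 0.763. It also follows from (6) that $e_{p,k}\to1$ as $p\to\infty$.

## 4. A bound valid in all dimensions

In the plane the shell is replaced by a disc, whose radial profile solves a differential equation. Let $\theta$ be the solution of
$$v\theta'(v)=\int_0^v\theta(s)^{-1/3}ds,\qquad\theta(0)=1.\tag{7}$$
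This is a cylindrical Lane–Emden equation of index $-1/3$, written in the squared radius. For $v>0$ put
$$z=\frac{4v\theta'(v)}{3\theta(v)+4v\theta'(v)},\qquad \lambda=\frac{4z^3(1-z)}{\theta(v)^{1/3}\theta'(v)}.\tag{8}$$

**Theorem 3.** *The equation*
$$\lambda(4z-1)=z^2(1-4z+7z^2-4z^3)\tag{9}$$
*has a smallest positive root $v$. With $\lambda$ evaluated at this root,*
$$e_{2,\infty}=e^*:=\frac1{16\lambda},\qquad\text{and}\qquad 0.655<e^*<0.660.$$

The comparisons (5) show that the plane is the worst case.

**Corollary 2.** *We have $0.68<e_{3,\infty}<0.74$, and $e_{p,\infty}>3/4$ for $p\ge4$. Hence $e^*$ is the infimum of the efficiency of Dümbgen's estimator relative to the regular shape estimator, taken over all $p\ge2$ and all densities (1) with finite fourth moments.*

## 5. The effect of the number of steps

By Theorem 1, each step weakens the guarantee relative to Tyler's estimator. Relative to the regular shape estimator the effect is the opposite.

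**Theorem 4.** *If $p\ne3$, then $e_{p,0}<e_{p,1}<e_{p,2}<\dots<e_{p,\infty}$. For all $p\ge2$ and $k\ge1$,*
$$e_{p,k}\ge\bigg\{1-\Big(\frac{c_p^k}{2-c_p^k}\Big)^2\bigg\}^2e_{p,\infty}.\tag{10}$$

At a fixed distribution, (3) shows that $\tau_k-\tau_\infty$ is in general of order $c_p^k$. The loss in guaranteed efficiency is only $O(c_p^{2k})$. Since $c_p\le1/2$, one, two and three steps guarantee efficiencies above 0.51, 0.62 and 0.64 in every dimension. The corresponding figure for the initial estimator is 0.25.

## 6. Conclusions

Dümbgen's estimator obeys a Hodges–Lehmann bound with a sharp dimension-free constant, and three steps from Tyler's estimator secure more than 99 per cent of the guarantee of the full iteration. For $p\ge4$ the bound is explicit for every number of steps and every kurtosis.

We have not found the exact value of $e_{3,k}$ for $k\ge1$, or of $e_{2,k}$ for $1\le k<\infty$, and monotonicity in $k$ is not proved for $p=3$. The $k$-step rank estimators of Taskinen et al. (2010) are not covered, since their influence functions depend nonlinearly on the distribution.

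## Appendix: Proofs of the results

**PROOF OF LEMMA 1.** Write $\mathbf x=\sqrt T\,\mathbf u$. Then $u_1^2\sim Beta(1/2,(p-1)/2)$ and $E[u_2^2\mid u_1]=(1-u_1^2)/(p-1)$. Averaging over the sign of $u_1$ gives
$$p\,E\left[\frac{s\,u_2^2}{t+s-2\sqrt{ts}\,u_1}\right]=\frac s{t+s}E\left[\frac1{1-\omega B}\right],$$
where $\omega=4ts/(t+s)^2$ and $B\sim Beta(1/2,(p+1)/2)$. This is the stated representation, with
$$d_p(t,s)=E\left[\frac{\omega B}{1-\omega B}\right]=\frac{\omega}{p+2}\,{}_2F_1(1,\tfrac32;\tfrac p2+2;\omega).\tag{11}$$
The function (11) is continuous and increasing in $\omega\in[0,1]$, with values $0$ and $\epsilon$ at the endpoints.

For $t<1$, the quadratic transformation 15.3.26 of Abramowitz and Stegun (1964) reads
$${}_2F_1\big(1,\tfrac32;\tfrac p2+2;\tfrac{4t}{(1+t)^2}\big)=(1+t)^2\,{}_2F_1(2,1-\tfrac p2;\tfrac p2+2;t).$$
Euler's integral and continuity then give (4). In particular $d_p(t,1)\le t$, so $h_p\ge0$. The formula for $h_p(t,s)+h_p(s,t)$ is immediate.

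Put $\psi_p(t)=d_p(t,1)/t$, so that $\psi_2=1$ and $\psi_4=(2-t)/3$. For $p\ge4$, (4) shows that $\psi_p$ is convex on $[0,1]$, and a ratio of beta integrals gives $\psi_p'(1)/\psi_p(1)=-1$. Hence $\psi_p\ge\epsilon(2-t)=3\epsilon\psi_4$. The function $\psi_3$ is concave with endpoint values $4/5$ and $1/2$, so $\psi_3\ge(3-t)/4=\frac14\psi_2+\frac34\psi_4$. Since $h_p$ is a decreasing affine function of $d_p$, (5) follows. ∎

In the remaining proofs, $\mu$ denotes a nonzero finite measure on $(0,\infty)$ with finite second moment, and
$$M_j=\int t^j\,d\mu,\qquad Q=M_1^2/M_2\le M_0,\qquad\eta_p(t)=\int h_p(t,s)\,\mu(ds).$$
Every such $\mu$ is a weak limit, with convergence of $M_0,M_1,M_2$, of measures having a positive continuous density on a compact interval. The kernels are bounded and continuous, so the integrals below converge under such approximations.

We also need the effect of a central spike. Let $\mu_N=\mu+m\sigma_N$ with $m\ge0$, and let $\eta_{p,N}$ be the function belonging to $\mu_N$. As $N\to\infty$, the first two moments of $\mu_N$ tend to $M_1$ and $M_2$. Now $h_p(t,s)$ tends to 1 as $t/s\to\infty$ and to 0 as $t/s\to0$. Hence $\eta_{p,N}(t)\to m+\eta_p(t)$, and $\eta_{p,N}(e^{-N(1+s)})\to m(1-s)$ for $0<s<1$. For continuous $H$ it follows that
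$$\int H(\eta_{p,N})\,d\mu_N\longrightarrow\int_0^mH(s)\,ds+\int H(m+\eta_p)\,d\mu.\tag{12}$$
This also holds for $\mu=0$.

**PROOF OF THEOREM 1.** Let $T_1,T_2,T_3$ be independent copies of $T$. By Lemma 1, $2E[\eta(T)]=1-E[d_p(T_1,T_2)]$ lies in $[1-\epsilon,1]$. Jensen's inequality in (3) gives the lower bound.

For the upper bound we count triads, as in Kendall and Babington Smith (1940). Given the $T_i$, let each pair of three players play an independent game, in which $i$ beats $j$ with probability $h_p(T_i,T_j)$ and a draw has probability $d_p(T_i,T_j)$. Each player beats both others with probability $E[\eta(T)^2]$. These three events are disjoint, so $E[\eta(T)^2]\le1/3$. Expanding the square in (3) gives the upper bound.

The lower bound is approached as the distribution of $T$ tends to a point mass. By (12), the upper bound is approached along $\sigma_N$. ∎

Theorem 2 rests on the following inequalities.

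**Lemma 2.** *Let $a_4=2/3$ and $a_\infty=1/2$. For $i,j\in\{4,\infty\}$,*
$$\int\eta_i\eta_j\,d\mu\le\tfrac13(M_0-Q)^3+Q(M_0-a_iQ)(M_0-a_jQ).\tag{13}$$

**PROOF OF LEMMA 2.** The right side of (13) equals
$$\tfrac13M_0^3-(a_i+a_j-1)M_0Q^2+(a_ia_j-\tfrac13)Q^3.$$
Let $S,S',S''$ be independent with distribution $t\,\mu(dt)/M_1$. Their mean is $u=M_2/M_1$, and $M_1=Qu$.

For $i=j=\infty$, symmetrization over the three variables gives
$$\int\eta_\infty^2\,d\mu=\frac{M_0^3}3-\frac{2M_1^3}3E\left[\frac1{(S+S')(S+S'')(S'+S'')}\right].$$
By Jensen's inequality this is at most $M_0^3/3-Q^3/12$, as required.

Now let $j=4$. We may assume that $\mu$ has a positive continuous density on a compact interval. Restrict $\mu$ to $(0,x]$ and let $x$ increase through this interval. Both sides of (13) start at zero, so it suffices to compare their derivatives in $x$, divided by the density at $x$. From now on, all quantities refer to the restricted measure. By scale invariance and homogeneity we may take $x=1$ and $M_0=1$. Then $0<u\le1$ and $Q\le1$. Put $\delta=1-u$.

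The derivative of $M_0$ is 1, and that of $Q$ is
$$\varphi=\frac2u-\frac1{u^2}=1-\frac{\delta^2}{(1-\delta)^2}\le1-\delta^2-2\delta^3.$$
The derivative of the right side of (13) is therefore $1-R_i$, where
$$\begin{aligned}3R_\infty&=\tfrac12Q^2+Q\varphi\le Q(1-\delta^2)+\tfrac12Q^2-2Q^2\delta^3,\\ 3R_4&=Q^2+(2Q-Q^2)\varphi\le2Q(1-\delta^2)+Q^2\delta^2-2Q^2\delta^3.\end{aligned}\tag{14}$$

The derivative of the left side is
$$\eta_i(1)\eta_4(1)+\int\{h_i(t,1)\eta_4(t)+h_4(t,1)\eta_i(t)\}\,\mu(dt).$$
Using $h_l(1,t)=1-h_l(t,1)-d_l(t,1)$, we write it as $1-G_i$ with
$$\begin{aligned}G_i={}&\int d_4(t,1)\,d\mu+\eta_4(1)\int d_i(t,1)\,d\mu\\&+\int h_4(t,1)\{1-\eta_i(t)\}\,d\mu+\int h_i(t,1)\{\eta_4(1)-\eta_4(t)\}\,d\mu.\end{aligned}\tag{15}$$
We must show that $G_i\ge R_i$.

For $t\le1$ we have $h_4(t,1)=t/3$ and $d_4(t,1)=t(2-t)/3$. Also $1-h_l(t,s)=sL_l(t,s)$, where
$$L_\infty(t,s)=\frac1{t+s},\qquad L_4(t,s)=\frac1{\max(t,s)}-\frac{\min(t,s)}{3\max(t,s)^2}.$$
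Both kernels are decreasing and convex in each variable separately. For $L_4$, the derivative in $t$ is $-1/(3s^2)$ on $t\le s$ and is continuous at $t=s$, while the second derivative is $2(t-s)/t^4$ on $t>s$.

The first two terms of (15) are determined by $d_\infty=0$ and
$$\int d_4(t,1)\,d\mu=\tfrac13Q(1-\delta^2),\qquad\eta_4(1)=1-Qu(1-u/3).$$
The third term is $\frac13(Qu)^2E[L_i(S,S')]$. By Jensen's inequality in each variable, it is at least $\frac13Q^2ua_i$. The fourth term is
$$(Qu)^2E\left[\frac{h_i(S,1)}S\{L_4(S,S')-L_4(1,S')\}\right].$$
Since $L_4(1,\cdot)$ is affine on $(0,1]$, replacing $S'$ by $u$ can only decrease this. What remains is a product of two nonnegative, nonincreasing, convex functions of $S\in(0,1]$, and is therefore convex. Replacing $S$ by $u$ as well gives the lower bound $\frac13Q^2h_i(u,1)(1-u)(2-u)$.

Adding the four terms, we obtain
$$\begin{aligned}3G_\infty&\ge Q(1-\delta^2)+Q^2\Big\{\frac{1-\delta}2+\frac{\delta(1-\delta^2)}{2-\delta}\Big\}\ge Q(1-\delta^2)+\tfrac12Q^2(1-\delta^3),\\ 3G_4&\ge2Q(1-\delta^2)+Q^2\big(\delta^2-\tfrac23\delta^3-\tfrac13\delta^4\big).\end{aligned}$$
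Comparison with (14) completes the proof. ∎

**PROOF OF THEOREM 2.** Put $a=(1+\epsilon)/2$ and let first $p\ge4$. Since $a=3\epsilon a_4+(1-3\epsilon)a_\infty$ and $\eta_p\geq0$, inequalities (5) and (13) give
$$\int\eta_p^2\,d\mu\le\tfrac13(M_0-Q)^3+Q(M_0-aQ)^2.$$
Apply this to the distribution of $T$ plus $m\sigma_N$, with $m=(1-\beta)/(2\beta)$. By (12),
$$\tfrac13m^3+E[\{m+\eta(T)\}^2]\le\tfrac13(1+m-q)^3+q(1+m-aq)^2.$$
Subtracting $m^3/3$ and multiplying by $4\beta^2$ yields
$$\frac{\tau_k}{\tau_0}\le\int_0^{1-q}(1-\beta+2\beta s)^2ds+q\{1-\beta+2\beta(1-aq)\}^2=W_{p,k}(q).\tag{16}$$

Next, for any $p\ge2$, let $T$ be uniform on $(1,1+1/N)$ with probability $q_N$ and have distribution $\sigma_N$ otherwise. By the intermediate value theorem, we can choose $q_N\to q$ so that the ratio in (2) equals $q$ for large $N$. As $h_p(1,1)=1-a$, the argument for (12) shows that $\tau_k/\tau_0$ tends to the right side of (16).

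Finally let $p\le3$. Replace the shell by equal masses at $T=1\pm\delta$, of total mass $q'=q(1+\delta^2)<1$, and give the spike mass $1-q'$. In the limit $N\to\infty$ the ratio in (2) is $q$, and the mean of $\eta$ over the two shells is
$$1-aq'+q'\rho/4,\qquad \rho=\epsilon-d_p(1-\delta,1+\delta).$$
By Jensen's inequality, the limit of $\tau_k/\tau_0$ is at least $W_{p,k}(q')+K\rho$ for small $\delta$, with $K>0$ independent of $\delta$. Here $W_{p,k}(q')=W_{p,k}(q)+O(\delta^2)$. On the other hand, (11) with $\omega=1-\delta^2$ gives
$$\rho/\delta^2\to E[B/(1-B)^2],$$
which is infinite for $p\le3$. Thus (16) fails for small $\delta$. Smoothing the two shells and adjusting their mass gives a density with the prescribed $q$ for which it still fails. ∎

**PROOF OF COROLLARY 1.** By (2) and (3), $\tau_C/\tau_k=\{p/(p+2)\}^2/(q\,\tau_k/\tau_0)$. Apply Theorem 2 and take the supremum of the denominator over $q$. For $k=0$, note that $W_{p,0}=1$. ∎

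**PROOF OF THEOREM 3.** *The root.* Picard iteration gives a unique solution $\theta\ge1$ of (7) on $[0,\infty)$. As $\theta'(v)$ is the mean of $\theta^{-1/3}$ over $[0,v]$, the solution is increasing and concave, with $\theta'\le1$. In particular $\theta\le2$ on $[0,1]$. Jensen's inequality gives $\theta'(1)\ge(3/2)^{-1/3}$, so $z>0.36$ at $v=1$.

Since $z\to0$ as $v\to0$, there is a first point $v_1<1$ at which $z=0.35$. On $(0,v_1]$ the right side of (9) is positive, while the left side is nonpositive wherever $z\le1/4$. At $v_1$, after division by $z^2$, the left side is at least $4z(1-z)(4z-1)2^{-1/3}>0.288$ and the right side is 0.286. Hence a smallest positive root exists, and at this root
$$v<1,\qquad 1/4<z<0.35.$$
We fix these values and put $m=(1-z)\theta(v)^{-2/3}$. By (8), $\lambda=\frac{16}3vz^2m^2$.

*A variational form.* Let $p=2$ and $E[T]=1$, so that $\tau_C/\tau_\infty=E[T^2]/(16E[\eta(T)^2])$. Lemma 1 gives $\eta(t)=E[(1-T/t)_+]$. Hence the distribution function of $T$ is $\eta+t\eta'$, and $t\eta-t+1=E[(T-t)_+]$. Integration by parts gives
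$$E[\eta(T)^2]=\frac13-2\int_0^\infty t\,\eta\,\eta'^2\,dt,\qquad E[T^2]=2\int_0^\infty(t\eta-t+1)\,dt.$$
With $y=\eta^{3/2}$, it follows that
$$\lambda E[T^2]-E[\eta(T)^2]=\mathcal E(y)-\frac13,\qquad \mathcal E(y)=\int_0^\infty\Big\{\frac89ty'^2+2\lambda(ty^{2/3}-t+1)\Big\}dt.\tag{17}$$
Note that $(1-1/t)_+^{3/2}\le y\le1$. We shall show that $\mathcal E(y)\ge\mathcal E(y_*)=1/3$, where
$$y_*(t)=\begin{cases}m^{3/2}\theta(vz^2t^2),&t\le1/z,\\(1-1/t)^{3/2},&t\ge1/z.\end{cases}$$

*The value at $y_*$.* By (7) and (8), $y_*$ is continuously differentiable and satisfies $(ty_*')'=\frac34\lambda ty_*^{-1/3}$ on $(0,1/z)$. Multiply this equation by $ty_*'$ and by $y_*$ in turn, and integrate. With $\Lambda=\lambda/z^2$, the results are
$$I:=2\lambda\int_0^{1/z}ty_*^{2/3}dt=(1-z)(\Lambda-z^2),\qquad\frac89\int_0^{1/z}ty_*'^2dt=\frac43z(1-z)^2-\frac I3.$$
The term $2\lambda(1-t)$ contributes $\Lambda(2z-1)$ on $(0,1/z)$, and the range $t>1/z$ contributes $z^2-\frac23z^3$. Adding these and using (9),
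$$\mathcal E(y_*)=\tfrac13\{4z-7z^2+4z^3+\Lambda(4z-1)\}=\tfrac13.$$

*Minimality.* Use the variable $x=zt$, and write $Y=m^{-3/2}y$, $Y_*=m^{-3/2}y_*$, $D=Y-Y_*$ and $\Delta Y_*=(xY_*')'/x$. Since $D$ is bounded and $xY_*'$ vanishes at $0$ and $\infty$, integration by parts gives
$$\mathcal E(y)-\mathcal E(y_*)=\frac89m^3\int_0^\infty(D'^2+P)\,x\,dx,\qquad P=12v(Y^{2/3}-Y_*^{2/3})-2D\,\Delta Y_*.\tag{18}$$

On $x<1$ we have $\Delta Y_*=4vY_*^{-1/3}$ and $Y_*\ge1$. For $s\ge-1$,
$$(1+s)^{2/3}\ge1+\tfrac23s-\tfrac19s_+^2-\tfrac13s_-^2.$$
For $s\ge0$ this follows from Taylor's formula. For $s<0$ it holds because, in the binomial series in $|s|$, the coefficients of order two and higher are negative and sum to $-1/3$. Taking $s=D/Y_*$ gives
$$P\ge-v\big(\tfrac43D_+^2+4D_-^2\big)\quad\text{on }x<1.$$

On $x\ge1$ we have $D\ge0$. Also $\Delta Y_*\le0$, since $ty_*'=\frac32t^{-1}(1-1/t)^{1/2}$ decreases for $t\ge3/2$. Further, $1\le Y_*\le Y\le m^{-3/2}\le2(0.65)^{-3/2}<4$. Hence
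$$P\ge8v\,4^{-1/3}D\ge vD^2\quad\text{on }x>1.$$

As $v<1$, (18) is nonnegative once we know that
$$\int_0^\infty (D_-')^2x\,dx\ge4\int_0^1D_-^2x\,dx,\qquad\int_0^\infty (D_+')^2x\,dx\ge\frac43\int_0^1D_+^2x\,dx-\int_1^\infty D_+^2x\,dx.$$
For the first inequality, $D_-(1)=0$ and the Cauchy–Schwarz inequality give $D_-(x)^2\le\log(1/x)\int_0^1(D_-')^2s\,ds$, and $\int_0^1x\log(1/x)\,dx=1/4$.

For the second we use Legendre's device of completing the square. Let $b(x)=2x/(3-x^2)$ for $x\le1$ and $b(x)=1/x$ for $x\ge1$. Since $D=O(1/x)$ at infinity,
$$0\le\int_0^\infty(D_+'+bD_+)^2x\,dx=\int_0^\infty\Big[(D_+')^2-\Big\{\frac{(xb)'}x-b^2\Big\}D_+^2\Big]x\,dx.$$
The expression in braces equals $4/(3-x^2)\ge4/3$ for $x<1$ and $-1/x^2\ge-1$ for $x>1$. This proves $\mathcal E(y)\ge1/3$, so $e_{2,\infty}\ge1/(16\lambda)$ by (17).

*Sharpness.* Let $\eta_*=y_*^{2/3}$ and $F_*=(t\eta_*)'$. On $(0,1/z)$ the function $ty_*'$ increases. So does $ty_*^{-1/3}$, because $ty_*'/y_*\le2$ by the concavity of $\theta$. Hence $t^2\eta_*'$ increases, and $tF_*'=(t^2\eta_*')'\ge0$. Thus $F_*$ rises continuously from $m$ to 1 on $[0,1/z]$.

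The measure $\mu_*=dF_*$ on $(0,1/z]$ has $M_0=1-m$, $M_1=1$ and $m+\eta_2=\eta_*$. The integrations by parts leading to (17) now give
$$\lambda M_2-\Big\{\frac{m^3}3+\int\eta_*^2\,d\mu_*\Big\}=\mathcal E(y_*)-\frac13=0.$$
By (12), the efficiency at $\mu_*+m\sigma_N$ tends to $1/(16\lambda)$.

*Numerical bounds.* By Jensen's inequality and concavity, $\theta'(v)\ge\{\theta(v)-v\theta'(v)/2\}^{-1/3}$. Together with (8) and (9), this gives
$$\lambda\le4z^3(1-z)^{2/3}\big(1-\tfrac{11}8z\big)^{1/3},\qquad\lambda=\frac{z^2}{4z-1}(1-4z+7z^2-4z^3).$$
On $(1/4,0.35)$ the first expression increases and the second decreases. Both are below 0.0953 at $z=0.338$. Hence $\lambda<0.0953$ and $e^*>0.655$.

For the other bound, take a central spike of mass 0.48 and give the remaining mass the density $1.04\,t$ on $(0,1)$. In the limit, $q=0.52\cdot8/9$ and
$$E[\eta(T)^2]=\frac{0.48^3}3+0.52\int_0^1\Big(0.48+\frac{0.52\,s}3\Big)^2ds>0.2051.$$
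The efficiency $1/(16qE[\eta(T)^2])$ is then below 0.660. ∎

**PROOF OF COROLLARY 2.** Let $A_p$ be the supremum of $(4qE[\eta_p(T)^2])^{1/2}$ over all densities of $T$ with finite second moment. Then $e_{p,\infty}^{1/2}=p/\{(p+2)A_p\}$.

By the preceding proof, $A_2=2\sqrt\lambda<0.618$. Lemma 2 gives $A_\infty^2\le\max_q(4q-q^4)/3=1$. It also bounds $A_4^2$ by the maximum on $[0,1]$ of the concave function $\frac43q-\frac43q^3+\frac49q^4$. This maximum is attained near $q=0.694$ and is below 0.583, so $A_4<0.764$.

By (5) and Minkowski's inequality, $A_3\le\frac14A_2+\frac34A_4<0.7275$, whence $e_{3,\infty}>0.68$. Theorem 2 with $q=0.59$ gives $A_3^2>0.4869$, whence $e_{3,\infty}<0.74$.

For $p\ge4$, Minkowski's inequality likewise gives $A_p\le1-0.708\epsilon$. Therefore
$$e_{p,\infty}^{1/2}\ge\frac{p(p-1)}{(p+2)(p-1.708)}>0.8661>\frac{\sqrt3}2.$$
The middle inequality holds because the quadratic $p(p-1)-0.8661(p+2)(p-1.708)$ has negative discriminant. ∎

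**PROOF OF THEOREM 4.** For $0\le\gamma\le1$ put
$$J(\gamma)=\sup\, qE\big[\{\gamma+2(1-\gamma)\eta(T)\}^2\big],$$
so that $e_{p,k}=\{p/(p+2)\}^2/J(c_p^k)$. As a supremum of convex functions, $J$ is convex. By homogeneity, approximation and (12),
$$4Q\Big\{\frac{m^3}3+\int(m+\eta_p)^2d\mu\Big\}\le J(0)(m+M_0)^4\tag{19}$$
for every $\mu$ and every $m\ge0$. Let $\mu$ be the distribution of $T$, take $m=(1-\beta)/(2\beta)$ and drop the term $m^3/3$. This gives
$$J(1-\beta)\le\beta^2(1+m)^4J(0)=\frac{(1+\beta)^4}{16\beta^2}J(0),$$
which is (10).

Now let $p\ne3$. Then equality holds in (19) for some pair $(\mu,m)$ with $m>0$ and $m+M_0=1$. For $p=2$ this pair was constructed in the proof of Theorem 3. For $p\ge4$, let $q_*$ maximize $qW_{p,\infty}(q)$, let $\mu$ be a point mass of size $q_*$, and put $m=1-q_*$. Here $q_*<1$, since the derivative of $qW_{p,\infty}(q)$ at $q=1$ is $-4\epsilon(1-\epsilon)<0$.

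Let $w$ have the limiting distribution of $2\eta(T)$ along $\mu+m\sigma_N$, as given by (12). Equality in (19) says that $QE[w^2]=J(0)$. Since $m>0$, the derivatives of the two sides of (19) with respect to $m$ also agree, which gives $4QE[w]=4J(0)$. Thus $E[w(1-w)]=0$, and for $\gamma>0$,
$$J(\gamma)\ge QE\big[\{w+\gamma(1-w)\}^2\big]=J(0)+\gamma^2QE[(1-w)^2]>J(0).$$
The last inequality is strict because $w$ has a uniform component. A convex function on $[0,1]$ whose only minimum is at 0 is strictly increasing. As $c_p^k$ decreases to 0, the claimed ordering follows. ∎
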